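\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\calC}{\mathcal C}
\newcommand{\Aopt}{\mathcal A_{\rm opt}}
\newcommand{\Acr}{\mathcal A_{\rm cr}}
\newcommand{\Anon}{\mathcal A_{\textrm{non-cr}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}

\begin{document}

\title{\bf On the Analysis of Hard-Threshold UCB\\ in Penalized Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the penalized multi-armed bandit problem of Fang, Li and Samorodnitsky, in which the learner pays for every pull by which an arm misses its quota. Their main theorem says that, under a hard-threshold UCB algorithm, each arm whose quota is worth meeting has bounded expected shortfall, and the penalized regret is logarithmic. We give a short proof that uses only Hoeffding's inequality and one counting inequality. It replaces the successive sampling phases of the original argument by a comparison of indices with their values in a single round. The proof makes the two-sided assumption on non-critical arms unnecessary, and its bounds are uniform in the quotas. The same counting inequality gives the maximal inequality and the gap-independent regret bound in a few lines each.
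\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit (MAB) problem \citep{robbins,lairobbins}, a learner repeatedly pulls one of $K$ arms and receives a random reward whose mean is unknown. The usual measure of performance is the reward lost, over $T$ rounds, relative to the best arm. The upper confidence bound (UCB) algorithm keeps this loss logarithmic in $T$. Its analysis by \citet{auer} is short because each sub-optimal arm can be compared with the best arm separately.

Fairness requirements tie the arms together. \citet{li} and \citet{patil} ask that arm $k$ receive a prescribed fraction $\tau_k$ of the pulls, and they enforce this by virtual queues and by forced pulls, respectively. \citet{fang}, henceforth FLS, replace the constraint by a price $A_k$ for each missing pull. Their algorithm adds $A_k$ to the UCB index of an arm while that arm is behind its quota. Their main result, Theorem~4.2, is a gap-dependent bound, and its difficult part is that an arm whose price exceeds its sub-optimality gap misses only $O(1)$ pulls in expectation.

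The only earlier proof that we know is the one in FLS, which moves forward through several phases. First the critical arms (defined in Section~\ref{sec:regret}) become well sampled. They reach their quotas at a first stopping time. The non-critical arms become well sampled at a second stopping time, and the shortfall is controlled from then on. To make the second stopping time occur, FLS assume that the gap of every non-critical arm lies in a prescribed window above its price.

In this paper we look backward from the horizon. Counting shows that there is a round, shortly before $T$, in which every index is low. To take a pull away from a critical arm that is behind, another arm must then raise its index by a constant, and this rarely happens. We never need the non-critical arms to become well sampled, so the phases and the assumption on these arms both disappear. Appendix~\ref{app:dep} contains the whole proof, including the standard UCB estimates.

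Both ingredients have precedents. Counting from the last moment without a backlog is the busy-period argument of queueing theory \citep{lindley}. \citet{krishnasamy} use busy periods to obtain constant regret when learning a priority rule, and FLS use a one-arm version, with a recursion over the arms, for their maximal inequality. Comparing UCB indices at the last pull of a heavily sampled arm is a device used by \citet{khamaru} for ordinary UCB. Our contribution is to combine the two so as to bound the shortfall.

\head{Notations} We write $x_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural, and intervals of rounds contain only integers. Results of FLS are numbered as in the arXiv version of November 2022.

\section{The Penalized Regret}\label{sec:regret}

There are $K\ge2$ arms and $T>K$ rounds. The rewards of arm $k$ are i.i.d.\ in $[0,1]$ with mean $\mu_k$. Put $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. Arm $k$ has a fixed penalty rate $A_k\geq0$ and a quota $\tau_k\ge0$. As in FLS, $\sum_k\tau_k\le1-c_0$ for a constant $c_0>0$. Let $A_{\max}=\max_kA_k$.

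Let $\pi_n$ be the arm pulled in round $n$, and let $N_k(n)$ be the number of pulls of arm $k$ in the first $n$ rounds. The \emph{shortfall} of arm $k$ is
\[
D_k(n)=\bigl(\tau_kn-N_k(n)\bigr)_+.
\]
The optimal, critical and non-critical arms are
\[
\Aopt=\{k:\Delta_k=0\},\qquad \Acr=\{k:0<\Delta_k\le A_k\},\qquad \Anon=\{k:\Delta_k>A_k\},
\]
and we put $\calC=\Aopt\cup\Acr$. The penalized regret of FLS is
\[
R_\pi(T)=\sum_{k=1}^K\E\bigl[\Delta_kN_k(T)+A_kD_k(T)-\min\{\Delta_k,A_k\}\tau_kT\bigr].
\]
Checking the cases $N_k(T)\le\tau_kT$ and $N_k(T)>\tau_kT$, we can split it into a cost of too few pulls and a cost of too many:
\begin{align}
R_\pi(T)&=\sum_{k\in\calC}(A_k-\Delta_k)\,\E D_k(T)+\sum_{k=1}^K\E\, h_k(N_k(T)),\label{eq:split}\\
h_k(x)&=(\Delta_k-A_k)_+\min\{x,\tau_kT\}+\Delta_k(x-\tau_kT)_+.\notag
\end{align}
The function $h_k$ is nondecreasing, vanishes at $0$, and has slope at most $\Delta_k\le1$.

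\section{The Hard-Threshold UCB Algorithm}

Say that arm $k$ is \emph{behind} in round $n$ if $N_k(n-1)<\tau_kn$, and define its \emph{bonus}
\[
b_k(n)=A_k\one(\text{$k$ is behind in round $n$}).
\]
Let $\bar X_k(s)$ be the average of the first $s$ rewards of arm $k$. The algorithm of FLS tries every arm once. In each round $n>K$ it pulls an arm that maximizes the index
\begin{equation}\label{eq:index}
i_k(n)=\bar X_k(N_k(n-1))+b_k(n)+r_k(n),\qquad r_k(n)=\sqrt{\frac{2\log n}{N_k(n-1)}}.
\end{equation}
We call $r_k(n)$ the \emph{radius}. Ties may be broken in any way.

\section{Theoretical Analysis of the Algorithm}

\subsection{Regret Analysis: Upper Bounds}

\begin{theorem}[Gap-dependent upper bound]\label{thm:dep}
Suppose that $A_k-\Delta_k\ge c_a$ for all $k\in\calC$, where $c_a>0$ is a constant.
\begin{itemize}
\item[a.] For $k\in\calC$ we have $\E D_k(T)=O(1)$, with a constant depending only on $K$, $c_0$ and $c_a$. More precisely, let $c=\min\{c_a,1\}$ and $m=\lceil32c^{-2}\log T\rceil$. As soon as $c_0T\ge K(m+1)^2$,
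\begin{equation}\label{eq:short}
\sum_{k\in\calC}\E D_k(T)\le(2+\varepsilon_T)K,\qquad
\varepsilon_T=2m^2T^{-c^2/64}+\frac4{c_0^2T}\xrightarrow[T\to\infty]{}0.
\end{equation}
\item[b.] For $k\in\Acr$ we have $\E N_k(T)\le M_k+2$, where
\[
M_k=\max\Bigl\{\frac{8\log T}{\Delta_k^2},\tau_kT\Bigr\}.
\]
\item[c.] For $k\in\Anon$ we have $\E N_k(T)\le M_k+2$, where
\[
M_k=\max\Bigl\{\min\Bigl\{\frac{8\log T}{(\Delta_k-A_k)^2},\tau_kT\Bigr\},\frac{8\log T}{\Delta_k^2}\Bigr\}.
\]
\item[d.] The penalized regret satisfies
\begin{align}
R_\pi(T)\le{}&\sum_{k\in\Anon}\max\Bigl\{\min\Bigl\{\frac{8\log T}{\Delta_k-A_k},(\Delta_k-A_k)\tau_kT\Bigr\},\frac{8\log T}{\Delta_k}\Bigr\}\notag\\
&+\sum_{k\in\Acr}\Bigl(\frac{8\log T}{\Delta_k}-\Delta_k\tau_kT\Bigr)_++O(K).\label{eq:regret}
\end{align}
When $c_0T\ge K(m+1)^2$, the last term is at most $2K+(2+\varepsilon_T)A_{\max}K$. For fixed gaps and quotas, \eqref{eq:regret} also holds with $(8\log T/\Delta_k-\tau_kT)_+$ in the second sum.
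\end{itemize}
\end{theorem}

This contains Theorem~4.2 of FLS. That theorem concerns fixed gaps and $T$ much larger than $K$, and it states the regret bound in the form given at the end of part~d. It also assumes that, for each non-critical arm, $\Delta_k-A_k$ is below $c_a/4$ and above a threshold of order $\sqrt{\log T/T}$. We use neither restriction.

\head{Maximal Inequality} The next two results do not need the constant $c_a$. The first is Theorem~4.3 of FLS, with their weights $j-d+1$ lowered to $1$. We read $1/0$ as $\infty$.

\begin{theorem}\label{thm:max}
Label the arms so that $\mu_1+A_1\ge\dots\ge\mu_K+A_K$. Put $\gamma_{dl}=\mu_d+A_d-\mu_l$ for $l<d$, and $\gamma_{dl}=\mu_d+A_d-\mu_l-A_l$ for $l>d$. For every $j\in\calC$,
\[
\E\max_{t\le T}D_j(t)\le\sum_{d=1}^j\sum_{l\ne d}\frac{8\log T}{\gamma_{dl}^2}+2K+1.
\]
\end{theorem}

\head{Gap-independent Upper Bound} The second result gives Theorem~4.5 of FLS once $T\ge K(1+A_{\max})^2$.

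\begin{theorem}\label{thm:indep}
For all means and quotas, $R_\pi(T)\le4\sqrt{2KT\log T}+(2K+1)(1+A_{\max})$.
\end{theorem}

\subsection{Regret Analysis: Tightness}

The factor $K$ in \eqref{eq:short} is necessary, and so is the restriction to fixed gaps at the end of part~d.

\begin{proposition}\label{prop:tight}
There are instances with deterministic rewards, no non-critical arms and $c_0=c_a=1/4$ of each of the following kinds.
\begin{itemize}
\item[(i)] For each $K\ge5$, a fixed instance in which a critical arm has shortfall at least $(K-2)/2$ for infinitely many $T$.
\item[(ii)] For each large $T$, a two-armed instance with $\Acr=\{2\}$, $(8\log T/\Delta_2-\tau_2T)_+=0$ and $R_\pi(T)\ge\sqrt T/12$.
\end{itemize}
\end{proposition}

\section{Comments on the Analysis}

\noindent\textbf{Highlight of the proof}. The quotas leave a fraction $c_0$ of the rounds free. Hence there is a late round $t$ in which a well-sampled arm is pulled without serving a quota in $\calC$. Its index is below $\mu^*+c/2$, and therefore so is every index. An arm of $\calC$ that is behind has index above $\mu^*+c$. Any arm that beats it after round $t$ has thus gained $c/2$, and it remains to inspect the three terms of \eqref{eq:index}. The radius barely grows, a new bonus accounts for at most one pull per arm, and the empirical mean is unlikely to move.

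\head{Comparison with the original proof} The argument of FLS ends by asserting that each shortfall in $\calC$ eventually stays at most one, with high probability. Proposition~\ref{prop:tight}(i) shows that this step needs repair, because many arms can fall behind in the same round. The same example contradicts the exact conclusion $N_k(T)\ge\lfloor\tau_kT\rfloor$ of their Theorem~4.1. We avoid the problem by bounding the sum of the shortfalls, which does not depend on the order in which the arms of $\calC$ are served.

\head{On the constants} The bound \eqref{eq:short} does not involve the individual quotas or the means of the non-critical arms, so these may vary with $T$. When $c_a$ is small, $\varepsilon_T$ has a large supremum and decays slowly. We have not tried to optimize it.

\section{Conclusion}

The interaction between arms under hard-threshold UCB is captured by one deterministic inequality, Lemma~\ref{lem:count}. Together with the usual confidence bounds, it yields the gap-dependent, maximal and gap-independent upper bounds, with no assumption on the non-critical arms.

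\appendix

\section*{Overview of Appendix}

Section~\ref{app:dep} proves Theorem~\ref{thm:dep} and uses nothing from the later sections. Sections~\ref{app:tight}, \ref{app:max} and~\ref{app:indep} treat the examples and the two further bounds. The only outside result is the inequality of \citet{hoeffding}: for each fixed $s\ge1$ and $x>0$,
\[
\Prob\bigl(|\bar X_k(s)-\mu_k|\ge x\bigr)\le2e^{-2sx^2}.
\]

\section{Proof of the Gap-dependent Upper Bound}\label{app:dep}

\noindent\textbf{Confidence bounds}. This paragraph is the standard estimate of \citet{auer}. A round $n>K$ is \emph{good} if $|\bar X_k(N_k(n-1))-\mu_k|<r_k(n)$ for all $k$, and \emph{bad} otherwise. A union bound over arms and sample sizes gives $\Prob(n\text{ is bad})\le2Kn^{-3}$. Thus, for integers $x\ge K$,
\begin{equation}\label{eq:bad}
\E\,\#\{\text{bad rounds after }x\}\le K/x^2.
\end{equation}
In particular, the total number $B$ of bad rounds has $\E B\le1$. Put $v_k(n)=b_k(n)-\Delta_k$. In a good round $n$, with $j=\pi_n$, every arm $k$ satisfies
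\begin{equation}\label{eq:ucb}
\mu^*+v_k(n)<i_k(n)\le i_j(n)<\mu^*+v_j(n)+2r_j(n).
\end{equation}

\head{Counting} Fix a set $S$ of arms. A round \emph{serves} $S$ if the pulled arm belongs to $S$ and is behind. A round is \emph{clear} if no arm of $S$ is behind in it, and round $0$ is also declared clear. Let $W(u)$ be the number of rounds in $(u,T]$ that do not serve $S$.

\begin{lemma}\label{lem:count}
For any sequence of pulls and any clear round $u\le T$,
\[
c_0(T-u)+\sum_{k\in S}D_k(T)\le|S|+W(u).
\]
\end{lemma}

\begin{proof}
Let $k$ be any arm with $N_k(u)\ge\tau_ku$, and let $P_k(u)$ count the rounds in $(u,T]$ in which it is pulled while behind. Each such pull lowers the nonincreasing sequence $(\lceil\tau_kT\rceil-N_k(n))_+$ by one. The sequence is at most $\tau_k(T-u)+1$ at $n=u$, and at least $D_k(T)$ at $n=T$. Hence
\begin{equation}\label{eq:one}
P_k(u)+D_k(T)\le\tau_k(T-u)+1.
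\end{equation}
Sum over $k\in S$, using $\sum_{k\in S}P_k(u)=T-u-W(u)$ and $\sum_k\tau_k\le1-c_0$.
\end{proof}

\head{Proof of part a} The condition $c_0T\ge K(m+1)^2$ fails for only finitely many $T$, and the total shortfall never exceeds $T$. It therefore suffices to prove \eqref{eq:short}. Take $S=\calC$.

\smallskip\noindent\emph{Step 1: a late round in which every index is low.}
Let $t\le T$ be the last round that does not serve $\calC$ and pulls an arm having at least $m$ earlier pulls ($t=0$ if there is none). Each arm is pulled at most $m$ times with a count below $m$, so $W(t)\le Km$. The lemma with $u=0$ gives $c_0T\le K+t+Km$, whence $t\ge c_0Tm/(m+1)>\lceil c_0T/2\rceil$.

Work on the event $G$ that all rounds after $\lceil c_0T/2\rceil$ are good. By \eqref{eq:bad}, $\Prob(G^c)\le4K/(c_0T)^2$. The arm pulled in round $t$ is non-critical or is not behind, so $v_{\pi_t}(t)\le0$. Its radius is at most $\sqrt{2\log T/m}\le c/4$. On the other hand, an arm $k\in\calC$ that is behind has $v_k\ge c$. So \eqref{eq:ucb} gives
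\begin{align}
i_k(t)&<\mu^*+c/2&&\text{for every arm }k,\label{eq:low}\\
i_{\pi_n}(n)&>\mu^*+c&&\text{for every round $n\ge t$ that is not clear}.\label{eq:high}
\end{align}
Therefore $t$ is clear. The lemma with $u=t$ gives $T-t\le K(m+1)/c_0\le T/(m+1)$, that is,
\begin{equation}\label{eq:late}
T-t\le t/m.
\end{equation}

\smallskip\noindent\emph{Step 2: indices rarely rise afterwards.}
Let $u\in[t,T]$ be the last clear round. By the lemma, $\sum_{k\in\calC}D_k(T)\le K+W(u)$. Consider a round $n$ counted by $W(u)$, and let $j=\pi_n$. The choice of $t$ gives $N_j(n-1)<m$, while \eqref{eq:low} and \eqref{eq:high} give
\[
i_j(n)-i_j(t)>c/2.
\]
We examine the three terms of the index.
\begin{itemize}
\item \emph{Radius.} By \eqref{eq:late}, $\log T\le\log t+1/m$. Hence
\[
r_j(n)\le\sqrt{\frac{2\log T}{N_j(t-1)}}\le r_j(t)+\sqrt{2/m}\le r_j(t)+c/4.
\]
Since $r_j(t)\le i_j(t)<3/2$, the right side is below $2$. So we also get $N_j(t-1)>\frac12\log T$.

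\item \emph{Bonus.} If $b_j(n)>b_j(t)$, then $j$ is behind in round $n$ but not in round $t$. Thus $\tau_jt\le N_j(t-1)<m$, and \eqref{eq:one} and \eqref{eq:late} give $P_j(t)<2$. This case covers at most one round per arm.

\item \emph{Mean.} Otherwise the empirical mean of $j$ has risen by more than $c/4$ between two sample sizes in $(\frac12\log T,m)$. This forces the event
\[
F_j=\bigl\{|\bar X_j(s)-\mu_j|>c/8\text{ for some integer }s\in(\tfrac12\log T,m)\bigr\},
\]
and Hoeffding's inequality gives $\Prob(F_j)\le2mT^{-c^2/64}$.
\end{itemize}
No arm contributes more than $m$ rounds to $W(u)$, so $W(u)\le\sum_j(1+m\one_{F_j})$ on $G$. Consequently
\[
\sum_{k\in\calC}\E D_k(T)\le2K+m\sum_{j=1}^K\Prob(F_j)+T\,\Prob(G^c)\le(2+\varepsilon_T)K.\tag*{$\square$}
\]

\head{Proof of parts b and c} Suppose that a sub-optimal arm $k$ is pulled in a good round $n$. Comparing it with an optimal arm in \eqref{eq:ucb} gives $2r_k(n)>\Delta_k-b_k(n)$. If $k$ is not behind, then $N_k(n-1)<8\log T/\Delta_k^2$. If $k$ is behind, then $N_k(n-1)<\tau_kT$, and for non-critical $k$ also $N_k(n-1)<8\log T/(\Delta_k-A_k)^2$. In every case $N_k(n-1)<M_k$, and this holds for the initial pull too. Hence
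\begin{equation}\label{eq:pulls}
N_k(T)\le\lceil M_k\rceil+B.
\end{equation}
Taking expectations finishes the proof.\hfill$\square$

\head{Proof of part d} The first sum in \eqref{eq:split} is at most $A_{\max}\sum_{k\in\calC}\E D_k(T)$, which part~a controls. Optimal arms have $h_k=0$. For the other arms, \eqref{eq:pulls} gives $\E h_k(N_k(T))\le h_k(M_k)+2$.

For a critical arm, $h_k(M_k)=(8\log T/\Delta_k-\Delta_k\tau_kT)_+$. For a non-critical arm, use $h_k(x)=(\Delta_k-A_k)x$, valid for $x\le\tau_kT$, at the first entry of the maximum defining $M_k$. Use $h_k(x)\le\Delta_kx$ at the second. This proves \eqref{eq:regret}.

Finally, the two forms of the critical term coincide if $\tau_k=0$, and both vanish once $\tau_kT\ge8\log T/\Delta_k^2$. For fixed gaps and quotas they therefore agree for all large $T$. The finitely many other horizons are absorbed in the remainder.\hfill$\square$

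\section{Proof of Tightness (Proposition~\ref{prop:tight})}\label{app:tight}

(i) Arm $1$ always pays $1/4$, and the others pay $0$. Let $\tau_2=A_2=1/2$, and let $\tau_k=1/(4K)$ and $A_k=1$ for $k\ne2$. No round is bad. If $T_0$ is a large multiple of $4K$, then \eqref{eq:pulls} at horizon $T_0$ gives $N_k(T_0)\le\tau_kT_0$ for all $k\ge2$.

Put $T=T_0+K-2$. At the start of each round in $(T_0,T]$, some arm $k\ge3$ has not been pulled after round $T_0$. That arm is behind and its index exceeds $1$. Arm $2$ can then be pulled only if its radius exceeds $1/2$, which requires a count below $8\log T$. Hence $N_2(T)\le\max\{T_0/2,\,8\log T+1\}=T_0/2$, and $D_2(T)\ge(K-2)/2$.

\medskip\noindent(ii) The two arms pay $T^{-1/2}$ and $0$, with $\tau_k=1/4$ and $A_k=1$. For large $T$ we have $(8\sqrt T\log T-T/4)_+=0$. Suppose that $N_2(T)<T/3$. The last pull of arm $1$ then occurs in a round $n>2T/3$, with a count of at least $T/2$ and no bonus. For large $T$ this is impossible, because
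\[
\sqrt T\,i_1(n)\le1+\sqrt{4\log n}<\sqrt{6\log n}\le\sqrt T\,i_2(n).
\]
So $N_2(T)\ge T/3$, and \eqref{eq:split} gives $R_\pi(T)\ge h_2(T/3)=\sqrt T/12$.\hfill$\square$

\section{Proof of the Maximal Inequality (Theorem~\ref{thm:max})}\label{app:max}

For a set $S$ of arms, let $Z_S$ count the rounds in $[T]$ that neither serve $S$ nor are clear for $S$. Lemma~\ref{lem:count} is valid at every horizon $t\le T$. Applying it with the last clear round $u\le t$ gives
\begin{equation}\label{eq:miss}
\max_{t\le T}\sum_{k\in S}D_k(t)\le|S|+Z_S.
\end{equation}
Take $S=[j]$. Then $S\subseteq\calC$, so $\gamma_{dl}\ge0$ for $d\le j$. In a good round $n$ counted by $Z_S$, some arm $d\le j$ is behind and some arm $l\ne d$ is pulled. If $l<d$, then $l$ is not behind. By \eqref{eq:ucb}, $2r_l(n)>v_d(n)-v_l(n)\ge\gamma_{dl}$, so $1\le N_l(n-1)<8\log T/\gamma_{dl}^2$. The pair $(d,l)$ thus accounts for at most $8\log T/\gamma_{dl}^2$ good rounds. Add the $K$ initial rounds and the $B$ bad rounds, and take expectations.\hfill$\square$

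\section{Proof of the Gap-independent Upper Bound (Theorem~\ref{thm:indep})}\label{app:indep}

Write $v(n)=v_{\pi_n}(n)$ and $v^*(n)=\max_kv_k(n)\ge0$. For $\lambda>0$ let $S_\lambda=\{k:A_k-\Delta_k>\lambda\}$. An arm has $v_k(n)>\lambda$ exactly when it lies in $S_\lambda$ and is behind. So $Z_{S_\lambda}$ counts the rounds with $v(n)\le\lambda<v^*(n)$. Integrating the case $t=T$ of \eqref{eq:miss} over $\lambda>0$ yields
\[
\sum_{k\in\calC}(A_k-\Delta_k)D_k(T)\le KA_{\max}+\sum_{n=1}^T\bigl(v^*(n)-v(n)_+\bigr).
\]

A pull of arm $k$ raises $h_k(N_k)$ by at most $\Delta_k$. If $k$ is behind, the increase is $(\Delta_k-A_k)_+$, except possibly at the one pull that carries its count past $\tau_kT$. Hence
\[
\sum_{k=1}^Kh_k(N_k(T))\le K+\sum_{n=1}^T(-v(n))_+.
\]
By \eqref{eq:split}, the two displays give $R_\pi(T)\le K(1+A_{\max})+\E\sum_n(v^*(n)-v(n))$. Each of the $K+B$ initial or bad rounds contributes at most $1+A_{\max}$ to the sum. By \eqref{eq:ucb} and the Cauchy--Schwarz inequality, the good rounds contribute at most
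\[
\sum_{k=1}^K\sum_{s=1}^{N_k(T)}2\sqrt{\frac{2\log T}{s}}\le4\sqrt{2\log T}\sum_{k=1}^K\sqrt{N_k(T)}\le4\sqrt{2KT\log T}.
\]
Since $\E B\le1$, the theorem follows.\hfill$\square$

\end{document}
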